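# Which Memories Learn Zero-sum Markov Games?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study decentralized $Q$-learning in discounted zero-sum Markov games when each agent weights her past samples by a general function of their age, as a replay buffer, a momentum term or a forgetting curve does. Agents observe only the state and their own actions and rewards. We determine exactly which weightings lead to equilibrium. Three properties are equivalent: self-play converges in every zero-sum Markov game; the learner has no regret against an arbitrary opponent; and the weighting is a completely positive kernel. Exponential and power-law forgetting are completely positive. Bounded buffers and two-stage smoothing are not. For each weighting that is not, we construct a two-state game in which both agents remain convinced forever that they are winning, however slowly they update their value estimates. This happens even for a weighting that converges in every zero-sum matrix game. Timescale separation therefore does not reduce Markov games to matrix games.

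## 1 Introduction

A $Q$-table is a weighted average of past samples. The classical recursion gives them exponentially decaying weights, but other choices are common. A replay buffer (Lin, 1992) keeps a window of recent samples, while momentum and iterate averaging smooth the samples twice. In a stationary environment these choices lead to the same limit. When two agents learn together, old samples describe an opponent who has since changed, and replay is a recognized source of instability (Foerster et al., 2017).

Sayin, Zhang, Leslie, Başar and Ozdaglar (2021) proved that a radically uncoupled form of $Q$-learning, with exponential weights, converges in zero-sum Markov games. Each agent updates a local $Q$-function quickly and a value function slowly. The slow update nearly freezes the stage games, which suggests that any fast rule able to solve zero-sum matrix games in self-play would serve. The analysis of V-learning (Bai et al., 2020; Jin et al., 2024) asks much more of the fast rule, namely small regret against an adversary. Which is the true requirement?

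**Contributions.** We answer this question for the dynamics of Sayin et al. with a general memory.

- We give a necessary and sufficient condition for convergence in all zero-sum Markov games. It is complete positivity, a classical property of Volterra kernels.
- We show that the same condition characterizes no regret. For these dynamics, an adversarial guarantee is thus *necessary* for convergence against a copy of oneself.
- When the condition holds, the agents may use different memories, and no reachability assumption is needed.
- When it fails, two states suffice to defeat the stochastic algorithm. Both values and strategies go wrong, from an open set of initializations and for every admissible slow timescale.
- We exhibit a decreasing memory that converges in every one-state game and fails in a two-state game.

The necessity result rests on a feature that Sayin et al. singled out: separately maintained value estimates need not sum to zero. With exponential weights this discrepancy dies out. We show that, while it lasts, it can make each agent act as an adversary against the other. Any resulting regret appears as overestimation, which sustains the discrepancy.

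Recent work obtains fast rates for particular algorithms (Cai et al., 2023; Zhang, 2026). Our results are asymptotic, and instead locate the exact boundary of convergence in a family of algorithms. Schneider and Vodrahalli (2024) showed that windowed mean-based learners suffer regret against an adversary, and Abdelraouf et al. (2026a,b) study filtered payoffs in games without states. To our knowledge, neither the characterization for Markov games nor the necessity of no regret was known. Appendix A gives more detail.

**Organization.** Section 2 defines the dynamics, Section 3 states the results, and Section 4 concludes. All proofs are in the supplementary material.

**Notations.** Player $i$'s opponent is $-i$. We write $q[a]$ for an entry of a vector, $\max q$ for its largest entry, and $\|\cdot\|$ for the supremum norm. The expression $x=y\pm z$ means $|x-y|\le z$.

## 2 Decentralized $Q$-learning with Memory in Zero-sum Markov Games

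A zero-sum Markov game has a finite state set $S$, finite action sets $A^i_s$, rewards $r^1_s=-r^2_s$ bounded by $R$, transition probabilities $p$, and a discount factor $\gamma\in[0,1)$. For $v\in\mathbb R^S$, define the stage matrix
$$Q^i_s(v)[a^i,a^{-i}]=r^i_s(a^1,a^2)+\gamma\sum_{s'}p(s'\mid s,a^1,a^2)\,v(s').$$
By Shapley (1953), there is a unique $v^i_*$ such that $v^i_*(s)$ is the value of $Q^i_s(v^i_*)$ for all $s$, and $v^1_*=-v^2_*$. Let $\Pi^i_s$ be the set of maximin strategies of this matrix. A stationary strategy is optimal from every state exactly when it lies in $\Pi^i_s$ at every $s$.

### 2.1 Learning Dynamics

Each state has a visit counter $n$, which starts at some $n_0\ge1$, and a local time
$$t_{n_0}=0,\qquad t_{n+1}=t_n+\alpha_n .$$
We identify a sequence indexed by visits with the step function equal to its $n$-th term on $[t_n,t_{n+1})$.

A *memory* is a probability density $k$ on $[0,\infty)$, giving the weight of each age. It acts on functions of local time by
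$$(Kf)(t)=\int_0^\infty k(u)f(t-u)\,du .$$

Fix $D>R/(1-\gamma)$. For each state, a player keeps a value estimate $\hat v_s$ and a record $g$ of samples. An *initialization* consists of $\hat v_s\in[-D,D]$ and a table in $[-D,D]^{A^i_s}$, which serves as $g(t)$ for $t<0$.

**Table 1.** A player's update at visit $n$ to state $s$.

1. Let $\hat q_n$ be $(Kg)(t_n)$, clipped entrywise to $[-D,D]$.
2. Draw $a_n$ from $\pi_n$, where $\pi_n[a]\propto\exp(\hat q_n[a]/\tau_n)$.
3. Observe the reward $r$ and the next state $s'$, and record
$$g_n[a]=\hat q_n[a]+\frac{\mathbf 1\{a=a_n\}}{\pi_n[a]}\big(r+\gamma\hat v_{s'}-\hat q_n[a]\big).$$
4. Set $\hat v_s\leftarrow\hat v_s+\beta_n(\pi_n\cdot\hat q_n-\hat v_s)$ and increment the counter.

For $k(u)=e^{-u}$, this is the dynamics of Sayin et al. (2021) with step size $1-e^{-\alpha_n}$, except that we clip the table where they truncate the step. The density $k=\mathbf 1_{[0,1]}$ gives a first-in first-out buffer holding about $1/\alpha_n$ samples.

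Given the past, the mean of $g^i_n$ is $\bar g^i_n=Q^i_s(\hat v^i)\pi^{-i}_n$. We put $\bar g=g$ for $t<0$. We call $K^{-i}\pi^i$ the *remembered strategy* of player $i$, where $K^{-i}$ is her opponent's memory and $\pi^i$ is extended arbitrarily to $t<0$. It plays the role of the weighted time average of Sayin et al.

## 3 Convergence Results

The following assumptions hold throughout. Neither restricts the game.

**Assumption 1-i.** *We have $\alpha_n=n^{-\rho}$ with $\rho\in(1/2,1)$. The steps $\beta_n\in(0,1]$ satisfy $\sum\beta_n=\infty$, and $\beta_n/\alpha_n$ decreases to $0$. The temperatures decrease to $0$, and $\tau_n\log n\to\infty$.*

**Assumption 1-ii.** *Each memory has bounded variation, and $\Phi(u):=\int_0^uk>0$ for all $u>0$.*

For $\lambda>0$, the Volterra equation
$$k_\lambda+\lambda\,k*k_\lambda=k\tag{1}$$
has a unique locally bounded solution on $[0,\infty)$. Following Clément and Nohel (1981), we call $k$ **completely positive** if $k_\lambda\ge0$ almost everywhere for every $\lambda>0$.

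**Proposition 1.** *(a) A positive, continuous, nonincreasing, log-convex memory is completely positive. (b) A completely positive memory has unbounded support. If its variance is finite, the variance is at least the squared mean.*

The next two propositions hold for every memory. The second says that every memory is rational in the sense of Bowling and Veloso (2001). Let $S_\infty$ be the set of states visited infinitely often.

**Proposition 2.** *Against any opponent, almost surely, $\hat q_n-(K\bar g)(t_n)\to0$ at each $s\in S_\infty$, and the clipping is eventually inactive. For each $\nu>0$, the probability that $\sup_t\|K(g-\bar g)(t)\|\le\nu$ at all states tends to $1$ as $n_0\to\infty$.*

**Proposition 3.** *If the opponent's strategy converges to a stationary strategy, then almost surely $\hat v_s$ converges to the best-response value at each $s\in S_\infty$.*

Call $k$ *convergent* if, when both players use it, $\hat v^i_s\to v^i_*(s)$ almost surely on $S_\infty$ in every zero-sum Markov game. Say that $k$ has *no regret* if, in every one-state game with $\gamma=0$ and against every opponent, almost surely
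$$\limsup_{n\to\infty}\ \max_a\ \frac1n\sum_{l\le n}\big(r^i(a,a^{-i}_l)-r^i(a^i_l,a^{-i}_l)\big)\le0 .$$
Both properties are required for all admissible parameters and initializations.

**Theorem 1.** *For a memory $k$, the following are equivalent:*

1. *$k$ is convergent;*
2. *$k$ has no regret;*
3. *$k$ is completely positive.*

Both directions of the equivalence between 1 and 3 hold in a stronger form.

**Theorem 2.** *Suppose the players use completely positive memories, possibly different ones. In every zero-sum Markov game, almost surely, for both players and all $s\in S_\infty$,*
$$\hat v^i_s\to v^i_*(s)\qquad\text{and}\qquad\operatorname{dist}\big(K^{-i}\pi^i_s(t),\,\Pi^i_s\big)\to0 .$$
*Moreover, no action pair leads out of $S_\infty$. In particular, $S_\infty=S$ if every state can be reached from every other under some sequence of actions.*

**Theorem 3.** *Suppose $k$ is not completely positive. There are a zero-sum Markov game with $S=\{0,1\}$ and all transition probabilities positive, a clipping level $D$, and a nonempty open set of initializations with the following property. If both players use $k$, then for every schedule satisfying Assumption 1-i, with probability tending to $1$ as $n_0\to\infty$:*

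- *at every stage, $\hat v^1_1\ge0.9$ and $\hat v^2_1\ge0.9$, although $v^1_*(1)+v^2_*(1)=0$;*
- *at state $0$, one player's strategy converges to an action that none of her optimal strategies uses.*

The idea behind Theorem 2 is that a completely positive table cannot promise more than the average payoff actually earned. Earned rewards cancel across players, so the two value estimates sum to at most zero in the limit. Each estimate is also at least the player's minimax value, so both are correct.

For Theorem 3, a negative part of some $k_\lambda$ yields a bet that looks profitable against a steadily rotating opponent but earns nothing. When both players overvalue state $1$, they perceive a general-sum stage game, and we design it so that each rotates while betting on the other. The apparent profit from the bets offsets discounting. A feedback loop in the same stage game holds both estimates near $1$, where the rotation is accurate.

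**Corollary 1.** *Let*
$$k_\star(u)=\tfrac1{18}\big(22e^{-u}-\min\{1,e^{3-u}\}\big).$$
*If both players use $k_\star$, the conclusions of Theorem 2 hold in every one-state zero-sum game. Yet $k_\star$ is not completely positive, so it fails in a two-state game as in Theorem 3.*

## 4 Concluding Remarks

For decentralized $Q$-learning with a general memory, convergence in zero-sum Markov games is exactly as demanding as no regret, and strictly more demanding than convergence in matrix games. Slower value updates cannot compensate for an unsuitable memory.

Our model is tabular and stores importance-weighted targets, so it does not cover deep replay methods. The games of Theorem 3 have many actions and a discount factor near one, and their initializations are optimistic. It remains open how large a discount factor a given memory can tolerate.

---

# Supplementary Materials

## A Related Work

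**Learning in Markov games.** The normalized update comes from Leslie and Collins (2005). Slow value updates were used by Leslie et al. (2020) and Sayin et al. (2021, 2022). Later payoff-based results include finite-sample bounds (Chen et al., 2023), actor-critic dynamics (Donmez et al., 2026), and last-iterate rates (Cai et al., 2023), which Zhang (2026) improved to $\tilde O(t^{-1/4})$ under a hitting-time assumption. These works prove convergence of specific update rules. Our proof of Theorem 2 pairs a minimax lower bound with a regret upper bound, as V-learning analyses do.

**Memory in repeated games.** Schneider and Vodrahalli (2024) prove that mean-based learners run on a sliding window have regret. Theorem 1 identifies all the age weightings with this defect. Gao and Pavel (2021) and Abdelraouf et al. (2026a,b) analyze softmax dynamics with filtered payoffs through passivity, in games without states.

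**Borrowed techniques.** Identity (2) below expresses geometric infinite divisibility (Klebanov et al., 1984). Lemma 2 is a form of the convexity inequality for Volterra operators; see Zacher (2008). Lemma 3 begins with the maximum-principle argument of potential theory (Hunt, 1957). The clock of Lemma 4 is a best-response cycle in the spirit of Shapley (1964). Appendix H uses a noncausal multiplier as in Zames and Falb (1968).

## B Examples

Proposition 1 and Theorem 1 settle the following cases.

| Memory | Convergent? | Reason |
|---|---|---|
| Exponential, or a finite mixture of exponentials | Yes | Log-convex |
| Power law $(b-1)(1+u)^{-b}$, $b>1$ | Yes | Log-convex |
| First-in first-out buffer | No | Bounded support |
| Exponential cut off at any finite age | No | Bounded support |
| Two exponential smoothing stages with means $a,b>0$ | No | Variance $a^2+b^2<(a+b)^2$ |
| $k_\star$ | No | Mean $3/4$, variance $7/16<9/16$ |

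## C Proofs of Propositions 1–3

**Proof of Proposition 1.** Miller (1968) proved that if $a$ is locally integrable, positive, continuous, nonincreasing and log-convex, then the solution of $b+a*b=a$ is nonnegative. Taking $a=\lambda k$ gives (a).

For (b), fix $p\in(0,1)$, and put $\lambda=1/p-1$ and $\varrho=k_\lambda/p\ge0$. Then (1) reads
$$k=p\varrho+(1-p)\,\varrho*k .\tag{2}$$
Integrating shows that $\varrho$ is a probability density. So $X\sim k$ has the law of $Y+BX'$, where $Y\sim\varrho$, $X'\sim k$ and $B\sim\text{Bernoulli}(1-p)$ are independent. Since $Y>0$, comparing essential suprema shows that $X$ is unbounded. Comparing moments gives $\mathbb EY=p\,\mathbb EX$, and then $\mathbb EX^2\ge2(1-p)(\mathbb EX)^2$. Let $p\to0$. ∎

**Proof of Proposition 2.** Fix a player and a state, with action set $A$. Value estimates stay in $[-D,D]$, and $\pi_n[a]\ge e^{-2D/\tau_n}/|A|$. Hence
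$$\|g_n\|\le B_n:=D+2D|A|e^{2D/\tau_n}=n^{o(1)},$$
and therefore
$$\sum_n\alpha_n^2B_n^2<\infty,\qquad\alpha_nB_n^2/\tau_n\to0.\tag{3}$$

Extend $k$ by zero to negative arguments and take it right-continuous. Its derivative $dk$ is a signed measure with total mass $0$ and finite total variation $V$.

Let $\xi_n$ be any martingale differences with $|\xi_n|\le2B_n$, set to zero at negative times and for visits that never occur. By (3), $X(t)=\int_0^t\xi$ converges almost surely, and Doob's inequality gives
$$\mathbb E\sup X^2\le16\sum_{n\ge n_0}\alpha_n^2B_n^2 .$$
By Fubini's theorem, $K\xi(t)=\int X(t-u)\,dk(u)$. Dominated convergence now yields
$$|K\xi(t)|\le V\sup|X|,\qquad K\xi(t)\to0.\tag{4}$$

Apply this to the entries of $g-\bar g$. Since $\|\bar g_n\|\le R+\gamma D<D$, the clipping is eventually inactive, and both claims follow. ∎

We record two further facts. Bounded variation gives, for $t'<t$,
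$$\|Kf(t)-Kf(t')\|\le V(t-t')\sup_{(-\infty,t]}\|f\| .\tag{5}$$
Also, the target $y_n:=\pi_n\cdot\hat q_n$ of the value update is within $\tau_n\log|A|$ of $\max\hat q_n$. So, almost surely, at each $s\in S_\infty$,
$$y(t)=\pi(t)\cdot K\bar g(t)+o(1)=\max K\bar g(t)+o(1).\tag{6}$$

**Proof of Proposition 3.** Each own action has probability at least $n^{-o(1)}$ at visit $n$. By the conditional Borel–Cantelli lemma, $S_\infty$ is closed in the decision process induced by the opponent's limit strategy. Let $v$ and $q$ be the optimal value and $Q$-functions of that process, and let $e=\max_{s\in S_\infty}\limsup|\hat v_s-v(s)|$.

At $s\in S_\infty$ we have $\limsup\|\bar g-q(s,\cdot)\|\le\gamma e$. By (6), $\limsup|y-v(s)|\le\gamma e$. Since $\sum\beta_n=\infty$, this gives $e\le\gamma e$, so $e=0$. ∎

## D Preliminary Lemmas

The first lemma says that the slow update cannot distinguish $Kf$ from $f$.

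**Lemma 1.** *Let $z_{n+1}=z_n+\beta_n(y_n-z_n)$ with $y$ bounded. Suppose $y(t)\le c+\psi(t)+o(1)$, where $\psi$ is a finite sum of terms $Kf-f$, each with its own memory and its own bounded $f$. Then $\limsup z_n\le c$.*

*Proof.* Over any interval of length $T$,
$$\Big|\int(Kf-f)\Big|\le2\|f\|\int k(u)\min\{u,T\}\,du=o(T).$$
So the average of $\psi$ over any such interval is at most some $d_T\ge0$, with $d_T\to0$.

Let $e(t)$ be the step function of $\beta_n/\alpha_n$. Let $Z_m$ be the linear interpolation of $z$ at time $mT$, and put $E_m=\int_{mT}^{(m+1)T}e$. Then $E_m\to0$ and $\sum E_m=\infty$. Because $e$ is nonincreasing,
$$Z_{m+1}\le(1-E_m)Z_m+E_m\big(c+d_T+o(1)\big)+T\|\psi\|\big(e(mT)-e((m+1)T)\big).$$
The last terms are summable, so $\limsup Z_m\le c+d_T$. Within a block, $z$ varies by $o(1)$. Let $T\to\infty$. ∎

**Lemma 2.** *Let $k$ be completely positive. On $(-\infty,t]$, let $g$ be bounded and measurable, and let $\tau$ be positive, bounded and nonincreasing. Put $q=Kg$ and $\tilde\pi\propto\exp(q/\tau)$. Then*
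$$\max q(t)\le K\big(\tilde\pi\cdot g+\tau\log|A|\big)(t).$$

*Proof.* The function $\phi_\tau(z)=\tau\log\sum_ae^{z[a]/\tau}$ is convex in $z$ and nondecreasing in $\tau$. Its gradient is the softmax, and
$$\max z\le\phi_\tau(z)\le\nabla\phi_\tau(z)\cdot z+\tau\log|A|,$$
$$\phi_\tau(z+d)\le\phi_\tau(z)+\nabla\phi_\tau(z)\cdot d+\|d\|^2/(2\tau).$$

Let $\mathcal R$ be convolution with the density $\varrho$ in (2), so that $q=\mathcal R\big(q+p(g-q)\big)$. Put $f=\phi_\tau(q)$ and $h=\tilde\pi\cdot g+\tau\log|A|$. Apply Jensen's inequality, replace the present temperature by the larger past ones, and use the two bounds above. On $(-\infty,t]$ this gives
$$f\le\mathcal R\big((1-p)f+ph+Cp^2\big),\qquad C=2\|g\|^2/\tau(t).$$
By (2), $K=p\sum_{j\ge0}(1-p)^j\mathcal R^{j+1}$. Iterating the inequality therefore yields $f\le Kh+Cp$. Let $p\to0$. ∎

## E Convergence Analysis: Proof of Theorem 2

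Every action pair has probability at least $n^{-o(1)}$ at visit $n$. By the conditional Borel–Cantelli lemma, almost surely no action pair leads out of $S_\infty$. All states in this section belong to $S_\infty$.

### E.1 The fast timescale

Apply Lemma 2 to a player's samples, with $\tau(t)=\tau_{n_0}$ for $t<0$. Once clipping is inactive, (5) gives $\|\tilde\pi(t)-\pi_n\|_1\le2V\alpha_nB_n/\tau_n$ on $[t_n,t_{n+1})$. So $(\tilde\pi-\pi)\cdot g\to0$ by (3). Applying (4) to $g-\bar g$ and to $\pi\cdot(g-\bar g)$, we obtain
$$\max K\bar g(t)\le K(\pi\cdot\bar g)(t)+o(1).\tag{7}$$
This holds against any opponent.

### E.2 The slow timescale

Let $\ell^i=\min_s\liminf\big(\hat v^i_s-v^i_*(s)\big)$. For $x\in\Pi^i_s$,
$$x\cdot\bar g^i\ge v^i_*(s)+\gamma\ell^i-o(1).$$
Since $\max K^i\bar g^i\ge K^i(x\cdot\bar g^i)$, (6) gives the same lower bound for $y^i$. Hence $\ell^i\ge\gamma\ell^i$, that is, $\ell^i\ge0$.

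Next let $m=\max_s\limsup(\hat v^1_s+\hat v^2_s)$ and $f^i=\pi^i\cdot\bar g^i$. The rewards cancel, so $f^1+f^2\le\gamma m+o(1)$. By (6) and (7),
$$y^1+y^2\le\gamma m+(K^1f^1-f^1)+(K^2f^2-f^2)+o(1).$$
Lemma 1 gives $m\le\gamma m$, that is, $m\le0$. Since $v^1_*+v^2_*=0$, the two bounds together give $\hat v^i_s\to v^i_*(s)$.

### E.3 The strategies

Fix $s$. Write $Q^i=Q^i_s(v^i_*)$ and $d=\pi^1\cdot Q^1\pi^2-v^1_*(s)$. Now $\bar g^i=Q^i\pi^{-i}+o(1)$, so (7) gives
$$\begin{aligned}0&\le\max(Q^1K^1\pi^2)-v^1_*(s)\le K^1d+o(1),\\0&\le\max(Q^2K^2\pi^1)-v^2_*(s)\le-K^2d+o(1).\end{aligned}\tag{8}$$
Convolutions commute, so $K^2K^1d=K^1K^2d$ is both at least $-o(1)$ and at most $o(1)$.

The function $K^1d$ is Lipschitz and at least $-o(1)$. If it exceeded some $c>0$ at arbitrarily late times, Assumption 1-ii would keep $K^2K^1d$ away from zero at those times. Thus $K^1d\to0$, and likewise $K^2d\to0$. By (8) and compactness, the remembered strategies approach the sets $\Pi^i_s$. ∎

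## F Non-convergence Analysis: Proof of Theorem 3

### F.1 A bet that looks profitable

Think of an opponent moving along a line at unit speed. If a bet placed at distance $z$ ahead of her pays $F(z)$, the memory rates it at
$$G(z)=\int_0^\infty k(u)F(z+u)\,du .$$

**Lemma 3.** *If $k$ is not completely positive, there are $\iota>0$ and a continuous, compactly supported $F:\mathbb R\to\mathbb R$ such that:*

*(a) $G(0)=5$ and $\sup_{|z|\ge\iota}G(z)<5$;*

*(b) $F(z)+F(z')\le0$ whenever $|z+z'|\le4\iota$.*

*Proof.* Choose $\lambda>0$ and a continuous, compactly supported $\varphi\ge0$ with $\int k_\lambda\varphi<0$. For $z\ge0$, put
$$G_0(z)=-\int k_\lambda(u)\varphi(z+u)\,du,\qquad F_0=-\varphi-\lambda G_0 .$$
Both functions are continuous and compactly supported. By (1), $\int k(u)F_0(z+u)\,du=G_0(z)$.

Since $G_0(0)>0$, there is a largest maximizer $z_0$ of $G_0$, and $F_0(z_0)<0$. For $z\ge0$, define $F(z)=5F_0(z_0+z)/G_0(z_0)$. Then $G(0)=5$, and $G(z)<5$ for $z>0$. Choose $\iota$ with $F\le0$ on $[0,5\iota]$.

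Let $b=\max_{z\ge0}F(z)$. Choose $Z>5\iota$ so that $F$ vanishes beyond $Z-4\iota$ and $b(1-\Phi(Z))\le1$. Extend $F$ continuously to $z<0$, nonpositive and compactly supported, with
$$F=-b/\Phi(\iota/2)\quad\text{on }[-Z,-\iota/2].$$
Then $G\le0$ on $[-Z,-\iota]$ and $G\le1$ on $(-\infty,-Z]$. As $G$ is continuous and vanishes for large $z$, (a) follows.

For (b), suppose $F(z')>0$. Then $5\iota<z'\le Z-4\iota$, so $z\in[-Z,-\iota]$ and $F(z)\le-b$. ∎

### F.2 A clock

In the *clock game*, player 1 picks an even residue $c^1$ and player 2 an odd residue $c^2$ modulo $2N$. Player $i$ receives $C(c^i-c^{-i})$.

Call the $t_n$ *decision times*. The *remembered payoff* of an action at time $t$ is its expected payoff against $K\pi^{-i}(t)$. A player is *$\varepsilon$-responsive* if she puts probability at least $1-\varepsilon$ on actions whose remembered payoff is within $\varepsilon$ of the best.

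**Lemma 4.** *Given $T,\delta_0,L_0>0$, there are $\delta\in(0,\delta_0)$, an integer $N\ge L_0/(2\delta)$, a payoff $C$ with values in $[-1,0]$, and $\varepsilon_1>0$ such that the following holds for $\varepsilon\le\varepsilon_1$.*

*Suppose that decision times are at most $\varepsilon$ apart, that the players sit at $-2$ and $-1$ before time $0$, and that both are $\varepsilon$-responsive at all decision times up to $t^*$. Then there is $\ell:[0,t^*]\to\mathbb Z$ such that:*

*(a) at time $t$, each player puts probability at least $1-\varepsilon$ on $\{\ell(t)-2,\ell(t)-1,\ell(t)\}$ modulo $2N$;*

*(b) $\delta\big(\ell(t)-\ell(t-u)\big)=u\pm2\delta$ for $0\le u\le\min\{T,t\}$.*

*Proof.* **Constants.** By Assumption 1-ii, $k$ is continuous and positive at points arbitrarily close to $0$. So there are an open interval $J\subset(0,\delta_0)$, on which $\Phi\le1/4$, and a number $k_0>0$ with
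$$\inf_Jk-\operatorname{Var}_Jk\ge k_0,$$
where $\operatorname{Var}_J$ is total variation on $J$. Pick $\delta\in J$ such that $\theta=\Phi(\delta)$ is rational. Pick $0<w\le\delta^2/(4\delta+4T)$ with $[\delta-3w,\delta+3w]\subset J$. Put $\mu=k_0w/4\le\theta/4$, and require $\varepsilon_1\le\min\{w/2,\mu/4\}$.

**Ticks.** We define times $T_j$ recursively, starting from $T_0=0$. Play after $t^*$ may be extended arbitrarily for this purpose.

Given $T_j$, let $Y_j$ equal $0$ before $T_j$ and $1$ from $T_j+w$ on. In between, let it be the probability placed on $j$ by the player with the parity of $j$. Put $\Gamma_j=KY_j$, and let $T_{j+1}$ be the first decision time at which $\Gamma_j\ge\theta-\mu$. For $j<0$, put $Y_j\equiv\Gamma_j\equiv1$.

For $j\ge0$ and $x=t-T_j$, we have $\Phi(x-w)\le\Gamma_j(t)\le\Phi(x)$. Hence
$$\delta-w\le T_{j+1}-T_j\le\delta+2w .\tag{9}$$
For almost every $x\in[\delta-2w,\delta+3w]$,
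$$\Gamma_j'(t)=\int Y_j(t-u)\,dk(u)\ge k(x-w)-\operatorname{Var}_Jk\ge k_0 .$$
For larger $x$, we have $\Gamma_j\ge\theta+k_0w$. Consequently,
$$\begin{aligned}\Gamma_j&<\theta-\mu&&\text{at decision times before }T_{j+1},\\\Gamma_j&\ge\theta+\mu&&\text{from time }T_{j+1}+w/2\text{ on}.\end{aligned}\tag{10}$$

Set $\ell(t)=j$ on $[T_j,T_{j+1})$. If an interval of length $u\le T$ contains $l$ ticks, then (9) gives $l+1\le2(\delta+T)/\delta$ and
$$|\delta l-u|\le\delta+2w(l+1)\le2\delta .$$
This proves (b).

**Payoffs.** Choose an integer $H\ge4$ with $1-\Phi\big((H-1)(\delta-w)-w\big)\le\mu/4$. Choose integers $M\ge4H$ and $N\ge L_0/(2\delta)$ with $M/N=\theta$. Define $C$ on odd residues by $\max C=0$ and
$$M\big(C(d+2)-C(d)\big)=\mathbf 1\big\{d\in\{-1,-3,\dots,1-2M\}\big\}-\theta .$$
The increments sum to zero around the circle, and $-1\le C\le0$. Require also $\varepsilon_1<\mu/(2M)$.

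**Induction.** We prove the following statement, which implies (a). On $[T_j,T_{j+1})$:

- the player with the parity of $j$ puts probability at least $1-\varepsilon$ on $\{j-2,j\}$, and on $j$ alone from time $T_j+w$ on;
- the other player puts probability at least $1-\varepsilon$ on $j-1$.

Assume this holds before a decision time $t\in[T_j,T_{j+1})$, and fix a player. Up to total variation $\varepsilon$, her opponent's remembered strategy is the law modulo $2N$ of an integer $X\le j$. This integer satisfies $\mathbb P(X\ge l)=\Gamma_l(t)$ for every $l$ of the opponent's parity. By the choice of $H$, we have $\mathbb P(X<j-H)\le\mu/4$.

Let $I(c)$ be $M$ times her remembered gain from moving from $c$ to $c+2$. It equals the remembered mass of $\{c+1,c+3,\dots,c+2M-1\}$ modulo $2N$, minus $\theta$. Thus
$$I(c)=\Gamma_{c+1}(t)-\theta\pm\mu/2\qquad\text{whenever }j\le c+2M-1<j-H+2N .$$
On this range of $c$, (10) gives:

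- $I(c)\le-\mu/2$ for $c\ge j-1$;
- $I(c)\ge\mu/2$ for $c\le j-3$;
- $I(j-2)\ge\mu/2$ if $t\ge T_j+w/2$.

The range includes at least $M-H$ positions with $c+1<j-H$, and at each of them $I(c)\ge1/2$. It omits at most $H$ increments around the circle, each of size at most $1$. So the omitted positions fall short of the maximum by at least $\big((M-H)/2-H\big)/M\ge1/M$.

Every position outside those claimed is therefore worse than the best by at least $\mu/(2M)>\varepsilon$. A strategy is held for at most $w/2$ units of time, and ticks are decision times. This completes the induction. ∎

### F.3 The game

Take $F$ and $\iota$ from Lemma 3. Put
$$m=\min\Big\{1,\ 5-\sup_{|z|\ge\iota}G(z)\Big\},\qquad h=2\|F\|\ge10 .$$
Choose, in this order:

- $T\ge1$ with $1-\Phi(T)\le m/(100h)$;
- $\delta_0\le\min\{\iota,1\}/4$ such that $F$ varies by at most $m/8$ over distance $4\delta_0$;
- $L_0$ such that $F(z)=0$ for $|z|\ge L_0/2-T-1$.

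Apply Lemma 4, and put $\varepsilon=\min\{\varepsilon_1,m/(100h)\}$ and $L=2N\delta$. For a residue $d$ modulo $2N$, let $\langle d\rangle\in[-L/2,L/2)$ represent $\delta d$ modulo $L$.

**State 1.** An action of player $i$ has four coordinates: a clock position $c^i$, a bet $b^i\in\mathbb Z_{2N}$, an alarm $\sigma^i\in\{0,1\}$ and a brake $\eta^i\in\{0,1\}$. The action is *consistent* if $|\langle b^i-c^i\rangle|\le2\iota$. Define
$$\begin{aligned}U^i={}&C(c^i-c^{-i})+F(\langle b^i-c^{-i}\rangle)+\eta^i(2\sigma^{-i}-1)\\&+\sigma^{-i}-2-h\eta^{-i}-h\,\mathbf 1\{a^{-i}\text{ is inconsistent}\}.\end{aligned}$$
Each term in the first line involves one coordinate of player $i$. The second line involves none.

We claim that $W:=(U^1+U^2)/2\le-1$. If both actions are consistent, the arguments of the two $F$ terms sum to within $4\iota$ of zero modulo $L$. If either term is positive, Lemma 3(b) shows that the other offsets it. If some action is inconsistent, the penalty $h$ offsets both terms. Finally, $C\le0$ and
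$$\eta^i(2\sigma^{-i}-1)+\sigma^{-i}-2-h\eta^i\le-1 .$$
This proves the claim.

Set
$$\kappa=\frac1{4\max_i\|U^i\|},\qquad\gamma=1-\frac\kappa2,\qquad\zeta=\frac{\kappa\varepsilon}{100},\qquad\nu=\frac{\kappa\zeta}{100}.$$
The rewards at state $1$ are $r^i=\kappa(U^i-W)$, which sum to zero. The game moves to state $0$ with probability $-\kappa W/\gamma\in(0,1)$. Writing $\Delta^i=\hat v^i_1-\hat v^i_0$, we get
$$Q^i_1(\hat v^i)=\gamma\hat v^i_1+\kappa U^i+\kappa(\Delta^i-1)W.\tag{11}$$

**State 0.** Each player chooses whether to pay a fee, $f^i\in\{0,1\}$. The reward is $r^i=\gamma\nu(f^{-i}-f^i)/2$. The game moves to state $1$ with probability $\nu(1+f^1+f^2)$.

**Initialization.** Take $D>\max\{2,R/(1-\gamma)\}$. Let $a^1_\circ$ and $a^2_\circ$ have clock positions $-2$ and $-1$, and all other coordinates $0$. The nominal initialization has $\hat v^i_1=1$ and $\hat v^i_0=0$. Its table is $0$ at state $0$ and $\gamma+\kappa U^i(\cdot,a^{-i}_\circ)$ at state $1$. We allow every initialization within $\nu$ of this one. For $t<0$ at state $1$, we use the conventions $\pi^i=a^i_\circ$ and $\hat v^i_1=\Delta^i=1$.

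### F.4 The estimates stay near one

Let $A$ be either action set at state $1$. Take $n_0$ so large that, for all $n\ge n_0$,
$$\alpha_n\le\varepsilon,\qquad2D(4T+1)\frac{\beta_n}{\alpha_n}\le\frac\zeta2,\qquad\tau_n\log|A|\le\zeta,\qquad|A|e^{-\kappa\zeta/(4\tau_n)}\le\varepsilon .\tag{12}$$
Work on the event that $\|K(g-\bar g)\|\le\nu$ at all times, for both players and both states. By Proposition 2, its probability tends to $1$ as $n_0\to\infty$.

We show by induction over stages that
$$|\hat v^i_1-1|\le3\zeta,\qquad|\hat v^i_0|\le\zeta\qquad(i=1,2).\tag{13}$$
Assume (13) has held so far, so that $|\Delta^i-1|\le4\zeta$.

At state $0$, every table entry is at most $\gamma\zeta+4\nu+2\nu\le\zeta$ in absolute value. The term $2\nu$ accounts for noise and initialization. An update at state $0$ therefore preserves (13).

Now consider an update at state $1$, at local time $t$. Let $\bar U^i$ be the vector of remembered payoffs for $U^i$. By (11), at every decision time so far,
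$$\begin{aligned}\hat q^i&=\gamma K\hat v^i_1+\kappa\bar U^i+\kappa K\big[(\Delta^i-1)W\pi^{-i}\big]\pm2\nu\\&=\gamma K\hat v^i_1+\kappa\bar U^i\pm2\zeta .\end{aligned}\tag{14}$$
The entries are below $2$ in absolute value, so clipping is inactive. By (12)–(14), the value update moves in the direction
$$y^i-\hat v^i_1=\kappa\big(\max\bar U^i-\tfrac12\big)\pm9\zeta,\qquad\text{where }9\zeta<\kappa/2.\tag{15}$$

Also by (12) and (14), both players have been $\varepsilon$-responsive for $U^i$. Since $U^i$ is additive in the player's own coordinates, they have been $\varepsilon$-responsive in the clock, the bet and the brake separately. In particular, Lemma 4 applies.

**The bets.** Take a decision time $t'\in[T,t]$ and a bet $b$, and put $z=\langle b-\ell(t')\rangle$. By Lemma 4, for $u\le T$ the bet pays $F(z+u\pm4\delta)$ against the opponent's play at time $t'-u$, with probability at least $1-\varepsilon$. Our choice of $L_0$ makes reduction modulo $L$ irrelevant here. The remembered payoff of the bet is therefore
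$$G(z)\pm\big(m/8+h(\varepsilon+1-\Phi(T))\big)=G(z)\pm m/4 .\tag{16}$$

So the best bet is rated at least $4.75$, and every bet within $\varepsilon$ of the best has $|z|<\iota$. By Lemma 4(a) and $2\delta\le\iota$, each action from time $T+\varepsilon$ on is consistent with probability at least $1-2\varepsilon$. If $t\ge3T$, the remembered inconsistency penalty is at most $0.03$.

**The alarms and brakes.** Raising $\sigma^i$ from $0$ to $1$ leaves $U^i$ unchanged and raises $W$ by $\eta^{-i}+1/2$.

Suppose $t\ge4T$ and $\Delta^i-1\ge\zeta$ throughout $[t-4T,t]$. We have $1-\Phi(T)\le10^{-3}$. By the first line of (14), at decision times in $[t-3T,t]$ the alarm raises player $i$'s table entry by at least
$$\kappa\zeta\,(0.999/2-0.006)-4\nu\ge\kappa\zeta/4 .$$
By (12), she sounds it with probability at least $1-\varepsilon$. Her opponent is responsive, and so brakes with probability at least $1-\varepsilon$ throughout $[t-T,t]$. Hence
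$$\max\bar U^i(t)\le h/2-h\big(\Phi(T)-\varepsilon\big)\le0 .\tag{17}$$

Suppose instead that $t\ge4T$ and $\Delta^i-1\le-\zeta$ throughout $[t-4T,t]$. The same argument shows that her alarm, and then her opponent's brake, are off with probability at least $1-\varepsilon$. The remembered cost of that brake is at most $0.02$. Taking the best bet, any clock position and $\eta^i=0$ gives
$$\max\bar U^i(t)\ge-1+4.75-2-0.02-0.03\ge1 .\tag{18}$$

**Closing the induction.** By (12), $\hat v^i_1$ changes by at most $\zeta/2$ in one update, and also over any stretch of local time of length $4T$. If $|\hat v^i_1-1|\le2.5\zeta$, the update thus preserves (13).

If $\hat v^i_1-1>2.5\zeta$, then $t>4T$, and $\hat v^i_1-1\ge2\zeta$ on $[t-4T,t]$. So $\Delta^i-1\ge\zeta$ there, and by (15) and (17) the update lowers $\hat v^i_1$. Symmetrically, if $\hat v^i_1-1<-2.5\zeta$, then by (15) and (18) the update raises it. This proves (13), and with it the first claim of the theorem.

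**The strategies.** At state $0$, paying the fee changes player $i$'s mean target by $\gamma\nu(\Delta^i-1/2)\ge\gamma\nu/4$. Both states are visited infinitely often. By Proposition 2 and $\tau_n\to0$, both players pay with probability tending to one.

The true differences $v^i_*(1)-v^i_*(0)$ sum to zero, so one of them is nonpositive. For that player, paying is strictly dominated in $Q^i_0(v^i_*)$. ∎

## G Proof of Theorem 1

Theorems 2 and 3 show that statements 1 and 3 are equivalent. In proving that 2 and 3 are equivalent, we may replace realized rewards by their conditional means, by the martingale strong law.

Suppose $k$ is completely positive. Fix an action $a$ and put $f=\bar g[a]-\pi\cdot\bar g$. By (7), $Kf\le o(1)$, so $f\le K(-f)-(-f)+o(1)$. Lemma 1, applied with steps $1/n$, gives $\limsup\frac1n\sum_{l\le n}f_l\le0$. So $k$ has no regret.

Suppose $k$ is not completely positive, and use the constants of Section F.3. The opponent chooses $c\in\mathbb Z_{2N}$. The learner chooses either a bet $b$, which pays $F(\langle b-c\rangle)$, or a safe action, which pays $1$.

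Let the opponent play $\lfloor t_n/\delta\rfloor$ at visit $n$. Then (16) holds at all large times, with $\ell(t)=\lfloor t/\delta\rfloor$. By Proposition 2, with probability tending to one the learner chooses a bet with $|z|<\iota$. By Lemma 3(b), such a bet pays $F(z)\le0$. Her average regret against the safe action is therefore at least $1$ in the limit. ∎

## H Proof of Corollary 1

The density $k_\star$ is positive because $e^3<22$. By Appendix B, it is not completely positive. It remains to prove convergence in a one-state game with reward matrix $r=r^1$. Write $K$ for convolution with $k_\star$.

Call a pair of measurable strategy paths $(x,y)$ on $\mathbb R$ a *solution* if, for almost every $t$, $x(t)$ is a best response to $Ky(t)$ and $y(t)$ is a best response to $Kx(t)$. Define the duality gap
$$f=\max(rKy)+\max(-r^{\top}Kx)\ge0 .$$

Under weak-\* convergence of paths, $Kx$ and $Ky$ converge locally uniformly, by (5). So the set of solutions is weak-\* compact and invariant under time shifts. By (6), almost surely every limit of shifts of $(\pi^1,\pi^2)$ by times tending to infinity is a solution.

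It suffices to show that $f\equiv0$ for every solution. The remembered strategies then approach the optimal sets. Moreover, by (6), the target of the value update is $\operatorname{val}(r^i)+\gamma K\hat v^i+o(1)$, so the values converge as in Proposition 3.

**A multiplier.** Let $E$ and $E^*$ average over the preceding and the following three units of time. Put $P=(7I-E)/6$ and $P^*=(7I-E^*)/6$. A direct calculation shows that $K$ is $P$ followed by convolution with $e^{-u}$. Thus $(I+\partial_t)K=P$. Since $P$ is invertible on $L^\infty$, $K$ is injective there.

The operator $\Psi=P^*(I+\partial_t)$ acts by
$$\Psi\varphi=\varphi+\tfrac76\varphi'+\tfrac16(\varphi-E^*\varphi)+\tfrac1{18}\big(\varphi-\varphi(\cdot+3)\big).$$
Let $q=rKy$. For almost every $t$, the function $t'\mapsto x(t)\cdot q(t')$ lies below $\max q$, touches it at $t$, and has the same derivative there. Therefore
$$\Psi\max q\le x\cdot\Psi q=x\cdot rP^*Py .$$

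The operator $P^*P$ is a multiple of $I$ plus convolution with a bounded even function $\chi$ supported in $[-3,3]$. Adding the corresponding inequality for player 2 gives
$$\Psi f(t)\le\int\chi(t-t')\,\omega(t,t')\,dt',\qquad\omega(t,t')=x(t)\cdot ry(t')-x(t')\cdot ry(t).\tag{19}$$

**A Lyapunov functional.** Define
$$\mathcal V(t)=\tfrac76f(t)-\tfrac1{18}\int_0^3(4-u)f(t+u)\,du-\iint_{t'<t<t''}\chi(t''-t')\,\omega(t',t'')\,dt'\,dt'' .$$
Since $\omega$ is antisymmetric, (19) says that $\mathcal V'\le-f$ almost everywhere. As $\mathcal V$ is bounded, $f$ is integrable on $\mathbb R$. Being Lipschitz, it tends to $0$ at $\pm\infty$.

Take any limit of shifts of $(x,y)$ by times tending to $+\infty$ or $-\infty$. The limit has $f\equiv0$, so it satisfies $Kx(t)\cdot rKy(t')=\operatorname{val}(r)$ for all $t$ and $t'$. Injectivity of $K$, used in each variable, gives $x(t)\cdot ry(t')=\operatorname{val}(r)$ almost everywhere. So $\omega=0$ and $\mathcal V=0$ for the limit.

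The quantity $\mathcal V(0)$ is continuous under weak-\* convergence of paths. For the original solution, it follows that $\mathcal V(t)\to0$ as $t\to\pm\infty$. Hence $\int_{\mathbb R}f\le0$, and $f\equiv0$. ∎
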